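# Statistical limits of Wasserstein GANs with overlapping generators and smooth critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the law of $g(Z)$ can be estimated when $Z$ is uniform on $[0,1]^{d_Z}$ and each of the $d$ components of $g$ is a $\beta$-Hölder function of $d_g$ latent variables. The loss is the integral probability metric of $\gamma$-Hölder critics, with $\beta,\gamma\ge1$. For $d_g\ge3$ and $d_Z\ge3d/2$, the minimax exponent falls short of $1/2$ by an amount of exact order $(1-2\gamma/d)_+/(\beta\log 2\gamma)$, with constants depending only on $d_g$. For $d_g=2$, $d\ge3$ and $d_Z\ge4$, the shortfall in the 1-Wasserstein distance lies between $1/(16\beta)$ and $1/(12\beta)$. If in addition $d=3$ and $\beta\ge2$, the minimax risk is $n^{-1/2+1/(16\beta)+o(1)}$. The lower bounds use independent observations, and the upper bounds allow summable $\beta$-mixing coefficients.

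## 1 Introduction

A Wasserstein generative adversarial network (WGAN, cf. [2]) represents a distribution on $\mathbb R^d$ as the law of $g(Z)$, where $Z$ is a latent vector with known law. The *generator* $g$ is fitted so that a class of *critics* cannot tell its output from the data. Without assumptions on the target, the optimal error against $\gamma$-Hölder critics is $n^{-\gamma/d}\vee n^{-1/2}$ up to logarithms (cf. [9]).

To avoid this dependence on $d$, Haas and Richter [6] assume that each component of $g$ is a $\beta$-Hölder function of only $d_g$ latent variables. Different components may use different, overlapping sets of variables. They obtain the rate
$$n^{-\frac{\beta}{2\beta+d_g}}\log(n)^{3/2}\tag{1.1}$$
against critics of smoothness $\gamma=\beta d/d_g$, and they ask how $\gamma$ should be chosen [6, Remarks 3.3 and 3.5]. Our aim is to determine how far (1.1) can be improved and how much smoother critics help.

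The closest further work is by Lee, Kwon and Chae [8]. For composite generators, which include this class, they reach the exponent of (1.1) in the 1-Wasserstein distance. For smoother critics their bound is the better of this rate and that of the empirical measure. They also prove the lower bound $n^{-\beta/(2\beta+d_g-2)}$ and conjecture that it is sharp.

The results in [4, 14, 15, 16] are governed by the full latent dimension or the intrinsic dimension of the data. Those in [3] concern graphical structure among the observed variables. If $d_Z=d_g$ and the data are independent, [4] gives the exponent $1/2$ as soon as $\gamma\ge d_g/2$. One might expect the same threshold for the whole class of [6].

For uniform latent variables, we show that overlap changes the answer:

1. If $d_g\ge2$ and $d_Z\ge d+1$, the exponent $1/2$ is attainable if and only if $\gamma\ge d/2$. This is the same threshold as for arbitrary distributions.
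2. If $d_g\ge3$ and $d_Z\ge3d/2$, we determine the shortfall from $1/2$ up to constants depending only on $d_g$. Compared with arbitrary distributions, the structural assumption divides it by a factor of order $\beta\log2\gamma$.
3. If $d_g=2$, $d\ge3$ and $d_Z\ge4$, the lower bound of [8] is not the minimax Wasserstein rate. We find the exact exponent for $d=3$ and $\beta\ge2$. This does not bear on their conjecture when $d_Z=d_g$.

For the lower bounds, we realize the classical $d$-dimensional Assouad family [17] by passing the location of a bump through a tree of hidden variables, encoded as a frequency. The use of hidden randomness to obtain locality resembles the randomized encodings of [1]. Local generators give computational obstacles for GANs in [5], whereas our obstacles are statistical.

For the upper bounds, we apply Yatracos' method [18], used for GANs in [8], at every scale. The new ingredient is a set of entropy bounds. Their proofs use a harmonic-sum argument similar to one in circuit complexity [11] and Maurey's sampling method [10].

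Section 2 introduces the model and the estimator. Section 3 treats general $d_g$, Section 4 treats $d_g=2$, and Section 5 concludes. The proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$, $Pf=\int f\,dP$ and $\log_+=0\vee\log$. The norm $\|f\|_{C^s}$ adds the supremum norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. All model parameters are fixed as $n\to\infty$, and constants in $\lesssim$ may depend on them.

## 2 The model and the estimator

### 2.1 Model assumption and loss

Let $\beta,\gamma\ge1$, $K>0$ and $d_g\le d_Z$. Let $Z$ be uniform on $[0,1]^{d_Z}$.

**Definition 2.1** (Generator class, cf. [6, Definition 2.1]). The class $\mathcal G$ consists of all $g:[0,1]^{d_Z}\to[0,1]^d$ such that each $g_j$ satisfies $\|g_j\|_{C^\beta}\le K$ and depends only on the variables in some set $S_j$ of size $d_g$. We write $P_g$ for the law of $g(Z)$ and $\mathcal P=\{P_g:g\in\mathcal G\}$.

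The sets $S_j$ are unknown. The loss is
$$W_1^\gamma(P,P')=\sup\{Pf-P'f:\ \|f\|_{C^\gamma([0,1]^d)}\le1\}.$$
Up to constant factors, this is the distance $W_1^\gamma$ of [6], and for $\gamma=1$ it is the 1-Wasserstein distance.

We observe $X_1,\dots,X_n$ from a strictly stationary process with marginal $P\in\mathcal P$. Its absolutely regular mixing coefficients satisfy $\sum_{k\ge0}\beta_X(k)\le\kappa$ for a fixed $\kappa\ge1$. This covers the polynomial condition in [6]. Let
$$\mathcal R_n=\inf_{\hat P}\,\sup\,\mathbb E\,W_1^\gamma(\hat P,P),$$
where the supremum runs over all such processes. We measure the *gap* to the parametric exponent by
$$\underline\theta=\liminf_{n\to\infty}\frac{\log(\sqrt n\,\mathcal R_n)}{\log n},\qquad \overline\theta=\limsup_{n\to\infty}\frac{\log(\sqrt n\,\mathcal R_n)}{\log n}.$$
Thus $\underline\theta=\overline\theta=\theta$ means $\mathcal R_n=n^{-1/2+\theta+o(1)}$.

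### 2.2 The multiscale adversarial estimator

Let $\mathcal F_N$ be the set of real trigonometric polynomials on $\mathbb R^d$ of period 2, degree at most $N$ in each variable and supremum norm at most 1. Put
$$\rho_N(P,P')=\max_{f\in\mathcal F_N}|Pf-P'f|.$$
Let $H_N(\eta)$ be the logarithm of the least number of subsets of $\rho_N$-diameter at most $\eta$ that cover $\mathcal P$.

Let $N$ range over the powers of two in $[1,n]$, and fix tolerances $\eta_N>0$. For each $N$, take one representative from each set of an optimal cover. For each pair of representatives, choose a function that attains their $\rho_N$-distance. These functions form a finite critic class $\mathcal D_N$.

With $\hat P_n$ the empirical measure, let $\hat g_n$ minimize
$$\sum_NN^{-\gamma}\max_{f\in\mathcal D_N}|P_gf-\hat P_nf|\tag{2.1}$$
to within $1/n$ over a countable uniformly dense subset of $\mathcal G$. We make no claim of computational efficiency.

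## 3 Theoretical results for general generators

### 3.1 Lower bounds

**Theorem 3.1.** We always have $\underline\theta\ge0$. Moreover:

(i) If $d_g\ge2$ and $d_Z\ge d+1$, then $\displaystyle\underline\theta\ge\frac{(1-2\gamma/d)_+}{40\beta\gamma}$.

(ii) If $d_g\ge3$ and $d_Z\ge3d/2$, then $\displaystyle\underline\theta\ge\frac{(1-2\gamma/d)_+}{20\beta\log_2(10\gamma)}$.

These bounds hold even for independent observations and known sets $S_j$.

### 3.2 Upper bounds

Put $h_k=1+\sum_{j=1}^k1/j$, with $h_0=1$.

**Theorem 3.2.** If $\gamma\ge d/2$, then $\overline\theta\le0$. If $\gamma<d/2$, let $0\le k\le2\gamma/d_g$ be an integer and put
$$d^*=\frac{d-2\gamma}{d-kd_g}\cdot\frac{d_g}{h_k}.$$
For every $\tau>0$ there are tolerances such that, uniformly over the model,
$$\mathbb E\,W_1^\gamma(P_{\hat g_n},P)\lesssim n^{-\frac{\beta}{2\beta+d^*}+\tau}.$$

Since $d^*<d_g$, the exponent in (1.1) can always be improved. The two theorems together give our main result.

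**Corollary 3.3** (Order of the gap). If $d_g\ge2$ and $d_Z\ge d+1$, then $\mathcal R_n=n^{-1/2+o(1)}$ if and only if $\gamma\ge d/2$. If $d_g\ge3$ and $d_Z\ge3d/2$, then
$$\frac{(1-2\gamma/d)_+}{20\beta\log_2(10\gamma)}\ \le\ \underline\theta\ \le\ \overline\theta\ \le\ \frac{d_g\,(1-2\gamma/d)_+}{2\beta\,(1+\log_+(\gamma/d_g))}.\tag{3.1}$$

**Remark on the rate (1.1).** Take $\gamma=\beta d/d_g$ as in [6], with $d\ge d_g$ and $d_Z\ge3d/2$. The gap of (1.1) is the constant $d_g/(4\beta+2d_g)$. If $d_g\le2\beta$, the optimal gap is zero. If $d_g>2\beta$, it lies between $c/\log d$ and $C/\log d$, where $c,C>0$ depend only on $\beta$ and $d_g$.

**Remark on the choice of critics.** Let $d_g\ge3$, and suppose that a gap of at most $\delta$ is required for all $d$ and $d_Z$. By (3.1), the condition $\gamma\ge2^{1/(20\beta\delta)}/10$ is necessary and $\gamma\ge d_ge^{d_g/(2\beta\delta)}$ is sufficient. The critics therefore need exponentially many derivatives in $1/\delta$. This quantifies the statistical side of the trade-off in [6, Remark 3.3].

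## 4 Theoretical results for pairwise generators

For $d_g=2$, the lower bound of [8] is $n^{-1/2}$, and the upper bound is $n^{-\beta/(2\beta+2)}$ up to logarithms. The next theorem improves both.

**Theorem 4.1.** Let $d_g=2$, $d\ge3$ and $d_Z\ge4$.

(i) For $\gamma=1$ and every $\beta\ge1$,
$$\frac1{16\beta}\le\underline\theta\le\overline\theta\le\frac1{12\beta}.$$

(ii) If $d=3$, $\beta\ge2$ and $1\le\gamma\le3/2$, then
$$\mathcal R_n=n^{-\frac12+\frac{3-2\gamma}{16\beta}+o(1)}.$$

**Remark on the mechanism.** The hard examples have the form $(g_1(U_1,Y),g_2(U_2,Y),g_3(U_3,Y))$. Rapid oscillations in $Y$ average out of each single component. Matching oscillations in two components survive in their joint law. In this way, functions of two variables produce $N^3$ freely chosen bumps of width $1/N$.

## 5 Conclusion

For $d_g\ge3$ and sufficiently many uniform latent variables, the assumption of [6] reduces the gap to the parametric exponent by a factor that is logarithmic in the smoothness of the critics. It leaves the parametric threshold $\gamma=d/2$ unchanged.

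The exact exponent in (3.1) remains open. For $d_g=2$, we have not closed the factor $4/3$ in Theorem 4.1(i) when $d\ge4$ or $\beta<2$, and our bounds for large $\gamma$ have different orders. We also do not know whether the network estimator of [6] attains these rates.

## Appendix A: Proofs of the lower bounds

In this section the observations are independent. It suffices to construct generators whose norms are bounded by a constant $K_0$. Indeed, multiplying them by $1\wedge(K/K_0)$ and rescaling the compactly supported test functions changes only constants. A construction in a smaller dimension can be padded with zero components.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. For $i\in[N]$, put $\psi_i(x)=\psi(Nx-i+1)$.

### A.1 Basic tools

**Lemma A.1** (Assouad's argument). Let $I=[N]^k$, and let $\Sigma\subset\{\pm1\}^I$ contain at least three quarters of all sign arrays. Let $P_\sigma\in\mathcal P$ for $\sigma\in\Sigma$. Let $f_i$, $i\in I$, satisfy $\|\sum_i\pm f_i\|_{C^\gamma}\lesssim N^\gamma$ for all signs. Suppose that
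$$|P_\sigma f_i-P_{\sigma'}f_i|\gtrsim bN^{-k},\qquad \mathrm{TV}(P_\sigma^{\otimes n},P_{\sigma'}^{\otimes n})\le\tfrac12$$
whenever $\sigma,\sigma'\in\Sigma$ differ only at $i$. Then $\mathcal R_n\gtrsim bN^{-\gamma}$.

*Proof.* We have $W_1^\gamma(\hat P,P_\sigma)\gtrsim N^{-\gamma}\sum_i|\hat Pf_i-P_\sigma f_i|$. For each $i$, at least half of the pairs differing only at $i$ lie in $\Sigma$. For such a pair, the two expected errors in coordinate $i$ add up to at least $(1-\mathrm{TV})|P_\sigma f_i-P_{\sigma'}f_i|$. Average over $\Sigma$ and sum over $i$. ∎

**Lemma A.2** (Conditional quantiles). There are constants $c_0,K_0>0$ with the following property. Let $\Omega\ge N$ and $v(x,y)=\sum_i\psi_i(x)a_i(y)$, where $y$ has at most two coordinates and the $a_i$ are smooth with
$$\|\partial^\alpha a_i\|_\infty\le c_0N\Omega^{|\alpha|-\beta},\qquad|\alpha|\le\lceil\beta\rceil.$$
Then $1+v(\cdot,y)$ is a density on $[0,1]$. Its quantile function $G(\cdot,y)$ satisfies $\|G\|_{C^\beta}\le K_0$, jointly in all arguments.

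*Proof.* Put $V(x,y)=\int_0^xv(s,y)\,ds$. Since $\int\psi=0$, the summands of $V$ have disjoint supports. Hence $\|\partial^\alpha V\|_\infty\lesssim c_0\Omega^{|\alpha|-\beta}$, and interpolation gives $\|V\|_{C^\beta}\lesssim c_0$. Also $|v|\le c_0\le1/2$.

The function $G(\cdot,y)$ inverts $x\mapsto x+V(x,y)$. Therefore $\nabla G=\Phi(G,y)$ with $\Phi=(1,-\nabla_yV)/(1+v)$. Since $\Phi$ is bounded, $G$ is Lipschitz. If $\beta>1$, then $\Phi$ is bounded in $C^{\beta-1}$. A bound on $G$ in $C^s$ with $s\ge1$ thus gives a bound in $C^{(s+1)\wedge\beta}$, and we iterate. ∎

We also use the Salem–Zygmund bound [13]. Consider a sum of $J\le N^C$ cosines in at most two variables, with independent uniform signs and integer frequencies at most $N^C$. With probability at least $1-N^{-3}$, its supremum norm is
$$\lesssim\sqrt{J\log N}.\tag{A.1}$$
This follows from Hoeffding's inequality on a polynomially fine grid. By Bernstein's inequality for trigonometric polynomials, each derivative multiplies the bound by at most a constant times the largest frequency.

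### A.2 The tree construction

Consider a tree on $[d]$, $d\ge2$, with root 1 and parent map $p$. Let $D_u$ be the set of strict descendants of $u$. Put $\bar D_u=D_u\cup\{u\}$ and $n_u=|D_u|$. Let $m_u=n_{p(u)}$ for $u\ne1$, and $m_1=n_1$. Define
$$L=\sum_{u=1}^d\Big(\beta m_u+\frac{n_u}2-1\Big)>0.$$
Give every vertex a private latent variable $U_u$, and every non-leaf a further latent variable $Y_u$.

**Proposition A.3.** Let $\tau>0$, let $N$ be large and let $0<b\le N^{-L-\tau}$. For at least three quarters of all $\sigma\in\{\pm1\}^{[N]^d}$, the density
$$p_\sigma(x)=1+b\sum_{i\in[N]^d}\sigma_i\prod_{u=1}^d\psi_{i_u}(x_u)\tag{A.2}$$
is generated by a map whose $u$-th component depends only on $U_u,Y_u,Y_{p(u)}$, where these exist, and has $C^\beta$ norm at most $K_0$.

*Proof.* For each non-leaf $w$, fix a bijection $\ell_w:D_w\to\{0,\dots,n_w-1\}$. For $S\subset D_w$, encode $i_S\in[N]^S$ by the integer
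$$\omega_w(i_S)=\sum_{a\in S}(3N)^{\ell_w(a)}i_a\le(3N)^{n_w}.$$
For signs $\varepsilon_{u,i}$ and amplitudes $A_u>0$, define
$$v_u(x,y)=A_u\sum_{i\in[N]^{\bar D_u}}\varepsilon_{u,i}\,\psi_{i_u}(x)\cos\Big(2\pi\big[\omega_{p(u)}(i)y_{p(u)}-\omega_u(i_{D_u})y_u\big]\Big).$$
The first term in the bracket is omitted at the root, and the second at the leaves.

For fixed $i_u$, there are $N^{n_u}$ cosines, with frequencies at most $(3N)^{m_u}$. By (A.1), Lemma A.2 applies to at least three quarters of the sign arrays at $u$, provided that
$$A_u\le cN^{1-\beta m_u-n_u/2}(\log N)^{-1/2}.\tag{A.3}$$
Fix such an array at every vertex except the root. Let the $u$-th component of the generator be the conditional quantile function evaluated at $U_u$. Given $Y$, the components are independent, so their joint density is
$$\int\prod_{u=1}^d\big(1+v_u(x_u,y)\big)\,dy.$$

Expand the product and write each cosine as two exponentials. A term is specified by numbers $s_u\in\{0,\pm1\}$ and, where $s_u\ne0$, by indices $i^u\in[N]^{\bar D_u}$. The value $s_u=0$ selects the summand 1. The frequency of $y_w$ in this term is
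$$\sum_{u:\,p(u)=w}\ \sum_{a\in\bar D_u}(3N)^{\ell_w(a)}\big(s_ui^u_a-s_wi^w_a\big).$$
The sets $\bar D_u$ in this sum partition $D_w$, and each bracket has modulus at most $2N$. Hence the frequency vanishes only if every bracket vanishes.

Since the indices are positive, this forces $s_u=s_w$. If this common value is nonzero, it also forces $i^u=i^w|_{\bar D_u}$. The tree is connected. Apart from the constant term, the terms that survive integration are therefore those with a common sign $s_u=\pm1$ and with all $i^u$ restrictions of one $i\in[N]^d$.

The density is thus (A.2), with
$$b=2^{1-d}\prod_uA_u,\qquad\sigma_i=\prod_u\varepsilon_{u,\,i|_{\bar D_u}}.$$
The map from the root signs to $\sigma$ is a bijection. For large $N$, condition (A.3) allows every $b\le N^{-L-\tau}$. ∎

*Proof of Theorem 3.1.* Take $N=\lfloor n^{1/(2L+d+2\tau)}\rfloor$ and $b=\frac18\sqrt{N^d/n}\le N^{-L-\tau}$. Neighbouring densities (A.2) have $\chi^2$-divergence at most $8b^2N^{-d}=1/(8n)$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/4$.

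Lemma A.1 with $f_i(x)=\prod_u\psi_{i_u}(x_u)$ gives $\mathcal R_n\gtrsim N^{d/2-\gamma}n^{-1/2}$. Letting $\tau\downarrow0$, we obtain
$$\underline\theta\ge\frac{d-2\gamma}{2(2L+d)}.\tag{A.4}$$
The same argument with the two univariate densities $1\pm\psi/(8\sqrt n)$ gives $\underline\theta\ge0$. We may therefore assume $d>2\gamma$.

A star uses $d+1$ latent variables and two per component. It has $m_u=d-1$ for all $u$, so $2L+d\le2\beta d^2$.

The binary tree $p(u)=\lfloor u/2\rfloor$ uses $d+\lfloor d/2\rfloor$ latent variables and at most three per component. Here $\sum_un_u$ is the sum of the depths, which is at most $d\log_2d$. Moreover $\sum_um_u\le d+2\sum_un_u$. Hence $2L+d\le5\beta d\log_2(2d)$.

Apply (A.4) to these two trees in dimension $d'=d\wedge\lceil4\gamma\rceil$. Since $d'\le5\gamma$ and $1-2\gamma/d'\ge\frac12(1-2\gamma/d)$, both claims follow. ∎

### A.3 A refinement in three dimensions

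**Proposition A.4.** If $d_g=2$, $d\ge3$ and $d_Z\ge4$, then $\underline\theta\ge(3-2\gamma)/(16\beta)$.

*Proof.* Fix $\tau\in(0,1)$ and put
$$N=\lfloor n^{1/(8\beta+5\beta\tau)}\rfloor,\qquad\omega=\lceil N^{1+\tau}\rceil,\qquad b=\tfrac18\sqrt{N^3/n}.$$
We use four latent variables $U_1,U_2,U_3,Y$.

*Step 1: the first two components.* Given $Y=y$, let these have densities $1+v_1$ and $1+v_2$, where
$$v_1=A_1\sum_{i,j,k\in[N]}\sigma_{ijk}\psi_i(x_1)\psi_k(y)\cos(2\pi\omega jy),\qquad v_2=A_2\sum_{j,k\in[N]}\psi_j(x_2)\psi_k(y)\cos(2\pi\omega jy).$$
Apply (A.1) to each of the $N^2$ sums over $j$ in $v_1$. For at least three quarters of all $\sigma$, Lemma A.2 applies with $\Omega=N\omega$ if
$$A_1\sqrt{N\log N}\vee A_2\le cN(N\omega)^{-\beta}.$$
Since $n/((N\omega)^{4\beta}\log N)\to\infty$, we can arrange $A_1A_2/2=b$.

The joint density of the two components and $Y$ is $p_\sigma+r_\sigma$, where
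$$p_\sigma(x_1,x_2,y)=1+b\sum_{i,j,k}\sigma_{ijk}\psi_i(x_1)\psi_j(x_2)\psi_k(y)^2$$
is a density. For fixed $x_1,x_2$, the remainder $r_\sigma$ is a combination, with bounded coefficients, of $O(N^2)$ functions $\psi_k(y)^a\cos(2\pi\omega ly)$. Here $a\in\{1,2\}$ and $l$ is a nonzero integer.

*Step 2: the third component.* This component will reveal $Y$ at resolution $1/N$ while suppressing $r_\sigma$. Let $\chi$ be the distribution function with density proportional to $\exp(-1/(u(1/3-u)))$ on $(0,1/3)$. Put $\zeta(y)=(1+y)/3$ and
$$G(u,y)=\big(1-\tfrac1N\big)\big[\zeta(y)\chi(u)+(1-\zeta(y))\chi(u-\tfrac23)\big]+\tfrac uN.$$
The third component is $G(U_3,Y)$. Each derivative of $G$ is bounded uniformly in $N$. The map $G(\cdot,y)$ is a diffeomorphism of $[0,1]$ with $G_u\ge1/N$. The conditional density of the third component is $q(x\mid y)=1/G_u(u,y)$, where $x=G(u,y)$.

Every derivative of $\chi'$ is bounded by a constant times $(\chi')^{1-\tau/2}$. Consequently,
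$$|\partial^\alpha G_u|\lesssim G_u^{1-\tau/2}\le N^{\tau/2}G_u.$$
It follows that the derivatives $\partial^\alpha$ of both $1/G_u$ and $G_y/G_u$ are $O(N^{1+|\alpha|\tau/2})$.

Differentiation in $y$ at fixed $x$ is the operator $\mathcal L=\partial_y-(G_y/G_u)\partial_u$. Induction on $s$ gives
$$|\partial^\alpha\mathcal L^s(1/G_u)|\lesssim N^{1+s(1+\tau/2)+|\alpha|\tau/2}.$$
Since $\psi_k$ has compact support, $s$ integrations by parts yield
$$\Big|\int q(x\mid y)\psi_k(y)^a\cos(2\pi\omega ly)\,dy\Big|\lesssim N^{1+s(1+\tau/2)}\omega^{-s}\le N^{1-s\tau/2}.$$
Let $P_\sigma$ be the generated law, and let $\bar P_\sigma$ be the image of $p_\sigma$ under the kernel $q$ in its last coordinate. A large fixed $s$ gives $\mathrm{TV}(P_\sigma,\bar P_\sigma)=O(n^{-2})$.

*Step 3: testing and separation.* Neighbouring $p_\sigma$ have $\chi^2$-divergence at most $1/(8n)$. By data processing and Step 2, the total variation condition of Lemma A.1 holds for large $n$.

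Let $\lambda$ be the inverse of the affine map $y\mapsto G(1/2,y)$, and put
$$f_{ijk}(x)=\psi_i(x_1)\psi_j(x_2)\psi_k(\lambda(x_3))^2.$$
These functions have disjoint supports, and their signed sums have $C^\gamma$ norm $O(N^\gamma)$. Flipping $\sigma_{ijk}$ changes $\bar P_\sigma f_{ijk}$ in absolute value by
$$2bN^{-2}\|\psi\|_2^4\iint\psi_k(y)^2\,\psi_k(\lambda(G(u,y)))^2\,du\,dy.$$
For $u\in[1/3,2/3]$, we have $\lambda(G(u,y))=y+3(u-1/2)/(N-1)$. Restricting $u$ to a small fixed neighbourhood of $1/2$ shows that the integral is $\gtrsim1/N$. The separation is thus $\gtrsim bN^{-3}$, and by Step 2 the same holds for $P_\sigma$.

Lemma A.1 gives $\mathcal R_n\gtrsim N^{3/2-\gamma}n^{-1/2}$. Let $\tau\downarrow0$. ∎

## Appendix B: Error decomposition

From now on write $t=d_g$ and fix $\tau\in(0,1)$. Constants in $\lesssim$ may depend on $\tau$. We write $a\lessapprox b$ if $a\lesssim n^{C\tau}b$ with $C$ **independent of $\tau$**. All bounds are uniform in $N\le n$. Since $\tau$ is arbitrary, these factors do not affect $\overline\theta$.

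**Proposition B.1** (Basic inequality). The estimator defined by (2.1) satisfies
$$\mathbb E\,W_1^\gamma(P_{\hat g_n},P)\lesssim\sum_NN^{-\gamma}\Big(\eta_N+\sqrt{\frac{1+H_N(\eta_N)}n}\Big).$$

*Proof.* A function with $\|f\|_{C^\gamma}\le1$ has a 2-periodic extension of bounded norm. By Jackson's theorem, it is within $O(N^{-\gamma})$ of a trigonometric polynomial of degree $N$. Telescoping over dyadic $N$ gives
$$W_1^\gamma\lesssim n^{-1}+\sum_NN^{-\gamma}\rho_N.$$
For $P,P'\in\mathcal P$, passing to representatives gives $\rho_N(P,P')\le\max_{\mathcal D_N}|Pf-P'f|+4\eta_N$. By the minimizing property of $\hat g_n$,
$$W_1^\gamma(P_{\hat g_n},P)\lesssim n^{-1}+\sum_NN^{-\gamma}\Big(\eta_N+\max_{f\in\mathcal D_N}|(\hat P_n-P)f|\Big).$$

Put $H=1+\log|\mathcal D_N|\le1+2H_N(\eta_N)$. It remains to bound the expected maximum by a constant times $\sqrt{H/n}$. We may assume $H\le n$. Split the sample into blocks of length $q=\lceil\sqrt{n/H}\rceil$.

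Berbee's coupling (cf. [12]) replaces the odd blocks by independent copies, each differing from the original with probability at most $\beta_X(q)\le\kappa/q$. The same holds for the even blocks. A centred block sum is bounded by $2q$. Its variance is at most $8\kappa q$, because $|\mathrm{Cov}(f(X_0),f(X_k))|\le4\beta_X(k)$. Bernstein's inequality and a union bound give
$$\mathbb E\max_{\mathcal D_N}|(\hat P_n-P)f|\lesssim\sqrt{H/n}+qH/n+1/q\lesssim\sqrt{H/n}.\qquad∎$$

Probability measures define elements of the dual unit ball of the span of $\mathcal F_N$, which has dimension $(2N+1)^d$. A volume argument gives
$$H_N(1/n)\lessapprox N^d.\tag{B.1}$$
The next two lemmas use the structure of $\mathcal G$. They are proved in Appendix C.

**Lemma B.2.** For each fixed integer $k\ge0$ and all $\epsilon\in[1/n,1]$, there is $\eta\lessapprox N\epsilon$ with
$$H_N(\eta)\lessapprox N^{kt}\epsilon^{-t/(\beta h_k)}.$$

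**Lemma B.3.** Let $t=2$. Suppose that either

(i) $Q=n^{1/(6\beta)}$, or

(ii) $Q=n^{1/(8\beta)}$, $\beta\ge2$ and $N\ge Q$.

Then $H_N(\eta)\lessapprox N^2Q$ for some $\eta\lessapprox N\sqrt{Q/n}$.

*Proof of Theorem 3.2.* For $\gamma\ge d/2$, insert (B.1) into Proposition B.1. Otherwise put $\epsilon=n^{-\beta/(2\beta+d^*)}$ and $\lambda=(d-2\gamma)/(d-kt)\in(0,1]$. At each scale, use the better of (B.1) and Lemma B.2. Then $\eta_N\lessapprox N\epsilon$ and
$$H_N(\eta_N)\lessapprox(N^d)^{1-\lambda}\big(N^{kt}\epsilon^{-t/(\beta h_k)}\big)^\lambda=N^{2\gamma}\epsilon^{-d^*/\beta}=N^{2\gamma}n\epsilon^2.$$
Each of the $O(\log n)$ summands in Proposition B.1 is therefore $\lessapprox\epsilon$. ∎

*Proof of Corollary 3.3.* Only the last inequality of (3.1) for $\gamma<d/2$ needs an argument. Take $k=\lfloor\gamma/t\rfloor$. Then $d-kt\ge d/2$ and $h_k\ge1+\log_+(\gamma/t)$. Theorem 3.2 gives $\overline\theta\le d^*/(4\beta)$, which implies the claim. ∎

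*Proof of Theorem 4.1.* The lower bounds are Proposition A.4. For (i), Lemma B.3(i) and Proposition B.1 bound the risk by $\lessapprox\sqrt{Q/n}=n^{-1/2+1/(12\beta)}$.

For (ii), put $Q=n^{1/(8\beta)}$. Use (B.1) for $N<Q$ and Lemma B.3(ii) for $N\ge Q$. The summands are $\lessapprox N^{3/2-\gamma}n^{-1/2}$ and $\lessapprox N^{1-\gamma}\sqrt{Q/n}$, respectively. Both expressions are at most $Q^{3/2-\gamma}n^{-1/2}$. ∎

## Appendix C: Entropy bounds

### C.1 Reduction to multilinear integrals

Put $\Lambda=\lceil n^\tau\rceil$, $m=\lceil1/\tau\rceil$ and $M=N\Lambda$. Divide the latent cube into cells of side $1/M$, indexed by $\nu\in\{0,\dots,M-1\}^{d_Z}$. Let $\bar g_{j,\nu}$ be $g_j(\nu/M)$ rounded down to a multiple of $1/M$. Define
$$u_{j,\nu}(x)=M\big(g_j((\nu+x)/M)-\bar g_{j,\nu}\big),\qquad x\in[0,1]^{d_Z}.$$
These functions are uniformly bounded because $g$ is Lipschitz. They depend only on the coordinates of $\nu$ and $x$ in $S_j$. The sets $S_j$ and the array $\bar g$ take at most $\exp(O(M^t\log n))$ values.

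For $f\in\mathcal F_N$, we have $\|\partial^\alpha f\|_\infty\le(\pi N)^{|\alpha|}$. Since $(N/M)^m\le1/n$, Taylor's formula gives
$$P_gf=M^{-d_Z}\sum_\nu\sum_{|\alpha|<m}\frac{\partial^\alpha f(\bar g_\nu)}{\alpha!\,M^{|\alpha|}}\int\prod_ju_{j,\nu}^{\alpha_j}\,dx+O(1/n).\tag{C.1}$$
The coefficients of the integrals are uniformly bounded.

Fix $\alpha$, and let $E$ be the collection of distinct sets $S_j$. For $e\in E$, put $w_{e,\nu}=\prod_{j:S_j=e}u_{j,\nu}^{\alpha_j}$. Taylor expansion of the $g_j$ shows that, on any subcube of side $1/R$, this function is within $O(M^{1-\beta}R^{-\beta})$ of a polynomial of degree at most $r=m\lceil\beta\rceil$.

For $0\le l\le m+1$, let $V_l$ consist of the functions on $[0,1]$ that are polynomials of degree at most $rd^l$ on each of $\Lambda^l$ equal intervals. These spaces are nested, and a product of at most $d$ elements of $V_l$ lies in $V_{l+1}$. The orthogonal projections $\Pi_l$ onto $V_l$ are bounded on $L^\infty$ uniformly in $n$, because the degrees do not depend on $n$.

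Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Up to a uniform error $O(1/n)$, the function $w_{e,\nu}$ is the sum of the pieces
$$v_{e,\nu}=\Big(\bigotimes_{i\in e}\Delta_{l_{e,i}}\Big)w_{e,\nu},\qquad0\le l_{e,i}\le m.$$
Write $R_{e,i}=\Lambda^{l_{e,i}}$ and $R_e=\max_{i\in e}R_{e,i}$. If the largest level is $l\ge1$, the operator annihilates $V_{l-1}^{\otimes e}$. The polynomial approximation therefore gives
$$\|v_{e,\nu}\|_\infty\lesssim1\ \text{ always},\qquad\|v_{e,\nu}\|_\infty\lessapprox N^{1-\beta}R_e^{-\beta}\ \text{ if }R_e>1.\tag{C.2}$$

Call a choice of the sets $S_j$, of $\alpha$ and of all levels a *pattern*. The number of patterns is bounded independently of $n$. Each pattern defines arrays
$$T(\nu)=\int\prod_{e\in E}v_{e,\nu}(x_e)\,dx,$$
which we measure in the norm $M^{-d_Z}\sum_\nu|T(\nu)|$. We say that a pattern has *cost $H$ at accuracy $\eta$* if its arrays, as $g$ varies, can be covered by $e^H$ balls of radius $\eta$. By (C.1), if this holds for every pattern, then
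$$H_N(\eta')\lessapprox N^t+H\quad\text{for some }\eta'\lessapprox\eta+1/n.\tag{C.3}$$

We use three operations on a pattern.

**Rounding.** Consider piecewise polynomial factors of bounded degree whose values are polynomially bounded in $n$. Rounding their coefficients in local coordinates to a sufficiently small power of $1/n$ changes $T$ by $O(1/n)$. The cost is $O(\log n)$ per coefficient. In particular, the factor $e$ costs $\lessapprox N^t\prod_{i\in e}R_{e,i}$ over all cells together.

**Merging.** Let $E'\subset E$ have union $U$. For $i\in U$, let $\bar R_i=\Lambda^{\bar l_i}$ be the largest $R_e$ with $i\in e\notin E'$, or 1 if there is none. As a function of $x_i$, the product of the factors outside $E'$ lies in $V_{\bar l_i+1}$. We may therefore replace $\prod_{e\in E'}v_{e,\nu}$ by its image under $\bigotimes_{i\in U}\Pi_{\bar l_i+1}$ without changing $T$. The new factor is bounded and depends on $\nu$ only through $\nu_U$. Rounding it costs
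$$\lessapprox N^{|U|}\prod_{i\in U}\bar R_i.\tag{C.4}$$
Groups with disjoint unions can be merged one after another.

**Cancellation.** Suppose that $l_{e,i}\ge2$. Then $T\equiv0$ unless some $e'\ne e$ containing $i$ has $l_{e',i}\ge l_{e,i}-1$. Indeed, without such a *partner*, the product of the other factors lies in $V_{l_{e,i}-1}$ as a function of $x_i$. It is then orthogonal to $v_{e,\nu}$.

### C.2 Proof of Lemma B.2

Let $k=0$. By [7], $\mathcal G$ is covered by $\exp(O(\epsilon^{-t/\beta}))$ uniform balls of radius $\epsilon$. The claim follows from $\rho_N(P_g,P_{g'})\lesssim N\|g-g'\|_\infty$.

Let $k\ge1$ and fix a pattern. If $\prod_eR_e^{-\beta}\le\epsilon$, then $|T|\lessapprox\epsilon$ by (C.2), and one ball suffices. Otherwise order the resolutions as $R_{(1)}\ge R_{(2)}\ge\cdots$, padding the sequence with ones. Put
$$a=\min_{1\le j\le k}j\log R_{(j+1)}.$$
Then $\log R_{(1)}\ge a$, and $\log R_{(j+1)}\ge a/j$ for $j\le k$. Summing gives
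$$ah_k\le\sum_e\log R_e\le\beta^{-1}\log(1/\epsilon).$$

Take $j$ attaining the minimum, and merge the first $j$ factors, or all of them if there are fewer. Their union has at most $jt$ elements, and every other factor has resolution at most $R_{(j+1)}$. By (C.4), rounding the merged factor and all remaining factors costs
$$\lessapprox(NR_{(j+1)})^{jt}\le N^{kt}e^{at}\le N^{kt}\epsilon^{-t/(\beta h_k)}.$$
Now apply (C.3). ∎

### C.3 Proof of Lemma B.3

Here $E$ is the edge set of a simple graph. By (C.3), it suffices to give each pattern cost $\lessapprox N^2Q$ at accuracy $\lessapprox N\sqrt{Q/n}$.

The factor $e=\{i,j\}$ is polynomial on each of $p_e=R_{e,i}R_{e,j}$ rectangles. If all $p_e\le Q\Lambda^4$, rounding suffices. We may thus assume that some $p_e>Q\Lambda^4$ and that all partners required by the cancellation rule exist.

*Step 1: sampling.* Put
$$\pi_e=1\wedge(Q/p_e),\qquad B_e=\pi_e^{-1/2}\sup_{g,\nu}\|v_{e,\nu}\|_\infty.$$
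Keep each rectangle of each edge $e$ independently with probability $\pi_e$, using the same choices in all cells. Multiply the factor by $1/\pi_e$ on kept rectangles and by zero elsewhere. Call the resulting array $\hat T$.

Replace the factors one at a time. Replacing $e$ changes the entry at $\nu$ by $\sum_I(\xi_I/\pi_e-1)\Gamma_I$. Here $\xi_I$ indicates that rectangle $I$ is kept, and $\Gamma_I$ is the integral of the current product over $\{x_e\in I\}$. The $\Gamma_I$ are independent of the choices made for $e$. By Minkowski's inequality,
$$(\mathbb E\Gamma_I^2)^{1/2}\le p_e^{-1}\prod_{f\in E}B_f.$$
Since $\mathrm{Var}(\xi_I/\pi_e)\le p_e/Q$, the change has second moment at most $Q^{-1}\prod_fB_f^2$.

By Markov's inequality, for each $g$ some realization keeps $O(Q)$ rectangles and satisfies $\|\hat T-T\|\lesssim Q^{-1/2}\prod_fB_f$. Listing these rectangles and rounding their coefficients costs $\lessapprox N^2Q$. It is therefore enough to show
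$$\prod_{f\in E}B_f\lessapprox NQn^{-1/2}.\tag{C.5}$$

*Step 2: bounding the product.* Every edge has $B_e\lessapprox1$. If $R_e>1$, then (C.2), $p_e\le R_e^2$ and $\beta\ge1$ give
$$B_e\lessapprox N^{1-\beta}R_e^{-\beta}(1\vee p_e/Q)^{1/2}\le N^{1-\beta}(R_e\wedge\sqrt Q)^{-\beta}.\tag{C.6}$$
Call an edge *two-sided* if both its levels are at least 2.

Suppose first that a two-sided edge $e=\{i,j\}$ has $p_e\ge Q$, with $R_{e,i}\ge R_{e,j}$. Its partners $e'$ at $i$ and $e''$ at $j$ are distinct, since the graph is simple. By (C.6), $B_{e'}\lessapprox N^{1-\beta}Q^{-\beta/2}$. We also have
$$B_eB_{e''}\lessapprox N^{2-2\beta}Q^{-\beta}.$$
For $R_{e,j}\ge\sqrt Q$, this is immediate from (C.6). Otherwise it follows from
$$R_{e,i}^{-\beta}(p_e/Q)^{1/2}R_{e,j}^{-\beta}=p_e^{1/2-\beta}Q^{-1/2}\le Q^{-\beta}.$$

Suppose next that there is no such edge. An edge with $p_e>Q\Lambda^4$ then has $R_e>Q\Lambda^3$. It has a partner $e'$ with $R_{e'}\ge Q$, which cannot be two-sided either. For $f\in\{e,e'\}$ we have $p_f\le\Lambda R_f$, so the first bound in (C.6) gives $B_f\lessapprox N^{1-\beta}Q^{-\beta}$.

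In both cases,
$$\prod_fB_f\lessapprox N\max\big\{N^{2-3\beta}Q^{-3\beta/2},\ N^{1-2\beta}Q^{-2\beta}\big\}.\tag{C.7}$$
Under (ii), the maximum is at most $Q^{2-9\beta/2}\vee Q^{1-4\beta}=Q^{1-4\beta}=Qn^{-1/2}$. Under (i) with $N\ge\sqrt Q$, it is at most $Q^{1-3\beta}=Qn^{-1/2}$. This proves (C.5) in these cases.

*Step 3: case (i) with $N<\sqrt Q$.* An edge $e$ with $p_e>Q\Lambda^4$ and a partner $e'$ at its higher level both have resolution at least $\sqrt Q$. Put $J=\prod_{f\ne e,e'}(R_f\wedge N)$. By (C.2) and (C.6), every other edge satisfies $B_f\lessapprox(R_f\wedge N)^{1-2\beta}$. Hence
$$\prod_fB_f\lessapprox N(NJ)^{1-2\beta}Q^{-\beta}.$$
If $NJ\ge Q$, this gives (C.5).

If $NJ<Q$, we merge instead of sampling. Consider the connected components formed by the edges with $R_f>N$. For each component, with vertex set $U$, merge all factors $f\subset U$. At least $|U|-1$ of them have $R_f>N$. Each unmerged edge has $R_f\le N$ and meets $U$ in at most one vertex. By (C.4), the merged factor costs
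$$\lessapprox N^{|U|}\prod_{f\text{ unmerged}}R_f\le N\prod_{f\in E}(R_f\wedge N)=N^3J<N^2Q.$$
Each unmerged factor costs $\lessapprox N^4<N^2Q$. The pattern thus has the required cost at accuracy $O(1/n)$, which completes the proof. ∎
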